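\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\one}{{\bf 1}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbz}{{\mathbb Z}}
\newcommand{\vep}{\varepsilon}
\newcommand{\bk}{{\bf k}}
\newcommand{\BX}{{\bf X}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cI}{{\mathcal I}}
\def\Var{{\rm Var}}
\def\dist{{\rm dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title[The arithmetic of high Gaussian minima]
{The arithmetic of high minima of Gaussian processes with polygonal covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 60G15, 60F10. Secondary 60G70, 11J70.}
\keywords{Gaussian process, high minima, Slepian process, Diophantine approximation, Brownian motion in cones}

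\begin{abstract}
We show that the correction to the large deviation estimate for the minimum of a stationary Gaussian process can depend on arithmetic. Let the covariance function be convex, piecewise linear and compactly supported on the half-line, with breakpoints of rank $d\ge2$ over the rationals, and let the interval be longer than the sum of the two largest breakpoints. Then the correction at level $u$ is $O((\log u)^d)$. It has exactly this order if and only if nonzero integer combinations of the breakpoints are at most exponentially small. Under a stronger Diophantine condition, valid for almost all breakpoints and interval lengths, we identify the leading constant. We also construct strictly convex covariances, linear to first order at the origin, for which the correction has order $u^\gamma$ with any given $0<\gamma<2/3$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

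Let $\BX=(X(t),\,t\in\bbr)$ be a continuous, centered, stationary Gaussian process with covariance function $R$, and fix $b>0$. Write the probability that $\BX$ stays above $u$ on $[0,b]$ as
\begin{equation}\label{e:Delta}
P\bigl(\min_{0\le t\le b}X(t)>u\bigr)=\exp\Bigl\{-\frac{u^2}{2\sigma_*^2}-\Delta(u)\Bigr\},
\end{equation}
where
\begin{equation}\label{e:opt}
\sigma_*^2=\min_{\nu}\int_{[0,b]}\int_{[0,b]}R(t-s)\,\nu(ds)\,\nu(dt)
\end{equation}
and $\nu$ ranges over the probability measures on $[0,b]$. If $\sigma_*^2>0$, then $\Delta(u)=o(u^2)$ as $u\to\infty$, by Adler, Moldavskaya and Samorodnitsky \cite{AMS}. Our subject is the correction $\Delta$.

For very smooth nondegenerate processes $\Delta(u)$ is asymptotic to a multiple of $\log u$; see \cite{CS}. Wu, Chakrabarty and Samorodnitsky \cite{WCS} proved that $\Delta(u)\asymp u^{2/3}$ for Markov processes whose minimizer $\nu_*$ in \eqref{e:opt} dominates a positive multiple of the Lebesgue measure. They also showed that $\nu_*$ has full support for strictly convex decreasing covariances, which gives $\Delta(u)=O(u^{2/3})$ if $R'(0+)$ is finite. Recently D\k{e}bicki, Hashorva and Novikov \cite{DHN} found the order $u^{1/(1+H)}$ for fractional Brownian motion with $H<1/2$. They also obtained exact asymptotics in several cases where the potential of $\nu_*$ is minimal at finitely many points. Limit laws for the overshoot and for the location of the minimum are in \cite{HN}.

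Reading the two parts of \cite{WCS} together, one is led to ask whether a convex covariance with a corner at the origin always produces the correction $u^{2/3}$ and, if not, which feature of the covariance decides the matter. A convex function on $[0,\infty)$ that tends to zero, normalized by $R'(0+)=-1/2$, can be written as
\begin{equation}\label{e:polya}
R(t)=E(\xi-|t|)_+ ,
\end{equation}
where $\xi$ is symmetric and integrable and $P(\xi=0)=0$. The Laplace law gives the Ornstein-Uhlenbeck process. We concentrate on the polygonal case
\begin{equation}\label{e:polygon}
R(t)=\sum_{j=1}^Jw_j(\ell_j-|t|)_+,\qquad \ell_1>\dots>\ell_J>0,\quad w_j>0,\quad \sum_jw_j=\tfrac12,
\end{equation}
in which $P(\xi=\ell_j)=P(\xi=-\ell_j)=w_j$. Here $\BX$ is a sum of independent Slepian processes $\sqrt{w_j}\,(W_j(t+\ell_j)-W_j(t))$, the $W_j$ being Brownian motions.

The answer turns out to be arithmetic. Let $d$ be the dimension of the span of $\ell_1,\dots,\ell_J$ over the rationals. We prove that, if $d\ge2$ and $b>\ell_1+\ell_2$, then
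\begin{equation}\label{e:main}
\Delta(u)\sim(1+2\bar p)\,\kappa\,(\log u)^d
\end{equation}
under a Diophantine condition that holds for almost all, and for all algebraic, $\ell_1,\dots,\ell_J,b$. The constant $\kappa$ is proportional to the volume of a convex body in $\bbr^{d-1}$, and $\bar p$ is the survival exponent per coordinate of a correlated Brownian motion in an orthant of growing dimension. Some Diophantine condition is necessary, and we find exactly when $\Delta(u)\asymp(\log u)^d$.

For instance, take two breakpoints $1$ and $\theta$. If $\theta$ is rational or $b<1+\theta$, the correction has order $\log u$. Otherwise it has order $(\log u)^2$ if and only if the continued fraction denominators of $\theta$ satisfy $\log q_{n+1}=O(q_n)$. Strict convexity does not restore the exponent $2/3$: every exponent in $(0,2/3)$ occurs.

The minimizer for convex kernels has been studied in the theory of optimal execution; see Gatheral, Schied and Slynko \cite{GSS}, where it is shown to have a constant potential. For $J=1$ the law of the minimum is given by the formulas of Slepian \cite{Sl} and Shepp \cite{Sh}. Singular weights are known to change small ball rates \cite{LLS}, and geometrically decaying atoms produce a squared logarithm in $L^2$ small ball problems \cite{NS}. In those works the weight is prescribed, while here it is generated by the covariance.

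Section \ref{sec:measure} describes $\nu_*$ through a killed random walk and finds the decay of its atoms. The order of $\Delta$ is studied in Section \ref{sec:order}. Section \ref{sec:orthant} constructs $\bar p$, and \eqref{e:main} is proved in Section \ref{sec:constant}. Section \ref{sec:examples} contains examples. Throughout, $L=\log u$ with $u$ large, and $c,C$ are positive constants that depend only on $R$, $b$ and their subscripts.

\section{The optimal measure and its atoms}\label{sec:measure}

Let $(S_n)$ be the random walk with steps distributed as $\xi$, and let $\tau=\min\{n\ge1:S_n\notin(0,b)\}$. Since a fixed number of steps takes the walk out of $[0,b]$ with a probability bounded below,
\begin{equation}\label{e:life}
\sup_xP_x(S_0,\dots,S_n\in[0,b])\le Ce^{-cn}.
\end{equation}

\begin{theorem}\label{t:walk}
For the covariance \eqref{e:polya} the minimizer $\nu_*$ in \eqref{e:opt} is unique, and is proportional to
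\[
\mu_0(\cdot)=\sum_{n\ge0}\bigl(P_0+P_b\bigr)(S_n\in\cdot\,,\ n<\tau).
\]
Moreover, $R*\nu_*=\sigma_*^2>0$ on all of $[0,b]$.
\end{theorem}

\begin{proof}
Let $\rho$ be the law of $\xi$. In the sense of distributions $R''=\rho-\delta_0$, while the Markov property gives $\mu_0=\rho*\mu_0$ on $(0,b)$. Thus $R*\mu_0$ is affine on $[0,b]$. It is symmetric about $b/2$ and positive at $0$, so it is a positive constant. Let $\nu_*$ be $\mu_0$ normalized. The energy in \eqref{e:opt} of a probability measure $\nu$ is then the sum of the energies of $\nu_*$ and of $\nu-\nu_*$. The latter is positive unless $\nu=\nu_*$, because the Fourier transform $y^{-2}(1-E\cos y\xi)$ of $R$ is positive almost everywhere.
\end{proof}

We write $\mu=\nu_*/\sigma_*^2$ and $m_x=\mu(\{x\})$. For the rest of the section assume \eqref{e:polygon}. Then $\mu$ is purely atomic; let $V$ be the set of its atoms. The group $\Lambda=\sum_j\bbz\ell_j$ is free of rank $d$. Put
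\[
|z|_\Lambda=\min\Bigl\{\sum_j|n_j|:\ z=\sum_jn_j\ell_j,\ n_j\in\bbz\Bigr\},\qquad
\langle x\rangle=\min\bigl(|x|_\Lambda,|x-b|_\Lambda\bigr),
\]
with $|z|_\Lambda=\infty$ for $z\notin\Lambda$, and let $\Lambda_b=\Lambda\cup(b+\Lambda)$.

Let $\omega_d\le\ell_J$ be the positive generator of $\Lambda\cap{\mathbb Q}\ell_J$, and complete it to a basis $(\omega',\omega_d)$ of $\Lambda$, with $\omega'\in\bbr^{d-1}$. For $z\in k\cdot\omega'+\bbz\omega_d$ write $\bk(z)=k\in\bbz^{d-1}$. If $|z|\le b+1$, then
\begin{equation}\label{e:norms}
c|\bk(z)|\le|z|_\Lambda\le C(1+|\bk(z)|).
\end{equation}
Hence, for $b>\ell_J$ and $n\ge1$, the number of $x\in\Lambda_b$ with $\langle x\rangle\le n$ is of order $n^{d-1}$, both in $[0,b]$ and in $[0,b+1]$.

\begin{theorem}\label{t:atoms}
(a) The set $V$ is finite if $d=1$, and also if $J=2$ and $b<\ell_1+\ell_2$.

(b) Suppose that
\begin{equation}\label{e:long}
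d\ge2\quad\text{and}\quad b\ge\ell_1+\ell_2 .
\end{equation}
Then $V=\Lambda_b\cap[0,b]$ and, for $n\ge0$ and $x,y\in V$,
\begin{equation}\label{e:harnack}
\mu(\{z:\langle z\rangle\ge n\})\le Ce^{-cn},\qquad |\log m_x-\log m_y|\le C|x-y|_\Lambda .
\end{equation}
\end{theorem}

\begin{proof}
Clearly $V\subset\Lambda_b\cap[0,b]$, and this set is finite if $d=1$. If $J=d=2$ and $b<\ell_1+\ell_2$, regard $[0,b]$ as an arc of a circle of length $\ell_1+\ell_2$. Every step is a rotation by $\pm\ell_1$. This rotation is irrational, so both half-orbits of any point enter the complementary arc. Only finitely many points can therefore be reached before time $\tau$.

In (b), the first bound follows from \eqref{e:life}. Let $x,y\in[0,b]$ with $y-x\in\Lambda$, and take a shortest representation of $y-x$ as a sum of steps. We can order the steps so that the path from $x$ stays in $[0,b]$. Indeed, while steps $+\ell_i$ and $-\ell_j$ both remain, we have $i\neq j$, so $\ell_i+\ell_j\le b$ and one of them can be made. When all remaining steps have one sign, the path moves monotonically to $y$.

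If $x,y\in[0,b]$ differ by one step, then $m_y\ge cm_x$. For $y\in(0,b)$ this follows from $\mu=\rho*\mu$, and for $y\in\{0,b\}$ from $m_y>0$ and the finiteness of $\mu$. Applying this along the path finishes the proof.
\end{proof}

The atoms that matter at level $u$, and their contributions, are described by
\[
F=\{x\in V:um_x\ge1\},\qquad T_x=(\log(um_x))_+,\qquad \Sigma(u)=\sum_{x\in V}T_x .
\]
Under \eqref{e:long} the bounds \eqref{e:harnack} show that $\langle x\rangle\le CL$ on $F$ and that
\begin{equation}\label{e:sizes}
|F|\asymp L^{d-1},\qquad \Sigma(u)\asymp L^d,\qquad u\mu(V\setminus F)\le CL^{d-1}.
\end{equation}

We will use equidistribution in the following form. Let $f$ be an $\omega_d$-periodic step function with mean $\bar f$, and fix $y\in\bbr$ and an integer $M\ge1$. Suppose that the numbers $t_k$, $k\in\bbz^{d-1}$, vanish for $|k|>CL$ and are Lipschitz in $k$ uniformly in $L$. Then
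\begin{equation}\label{e:weyl}
\sum_kf(y+Mk\cdot\omega')\,t_k=\bar f\sum_kt_k+o(L^d).
\end{equation}
To see this, cut $\bbz^{d-1}$ into cubes of a large fixed side. By Weyl's theorem the average of $f$ over each cube is uniformly close to $\bar f$, and $t_k$ varies by $O(1)$ on a cube.

\begin{theorem}\label{t:shape}
Let $d\ge2$ and $b>\ell_1+\ell_2$. There is a norm $\|\cdot\|_b$ on $\bbr^{d-1}$ such that $-\log m_x\sim\|\bk(x)\|_b$ as $|x|_\Lambda\to\infty$ in $\Lambda\cap[0,b]$. Furthermore,
\begin{equation}\label{e:kappa}
\Sigma(u)\sim\kappa L^d,\qquad \kappa=\frac{\iota\,b}{d\,\omega_d}\,{\rm vol}\{k\in\bbr^{d-1}:\|k\|_b\le1\},
\end{equation}
where $\iota=1$ if $b\in\Lambda$ and $\iota=2$ otherwise.
\end{theorem}

\begin{proof}
The weight of a path is the product of the probabilities of its steps. For $y-x\in\Lambda$ let $g_\eta(x,y)$ be the total weight of the paths from $x$ to $y$ inside $(\eta,b-\eta)$, and let $g=g_0$. By \eqref{e:life}, $C_0=\sup_yg(y,y)$ is finite. The strong Markov property gives $g(x,z)\ge g(x,y)g(y,z)/C_0$, so $D=\log(C_0/g)$ satisfies the triangle inequality. Since $b>\ell_1+\ell_2$, the ordering of steps in the previous proof works in the open interval $(0,b)$. Together with \eqref{e:life} this gives
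\begin{equation}\label{e:Dbounds}
c|y-x|_\Lambda-C\le D(x,y)\le C(1+|y-x|_\Lambda).
\end{equation}

We claim that for every $\vep>0$ and every sufficiently small $\eta>0$,
\begin{equation}\label{e:surgery}
g(x,y)\le C_\vep e^{\vep|y-x|_\Lambda}g_\eta(x,y),\qquad x,y\in(\eta,b-\eta).
\end{equation}
Take $\eta<\ell_J$ with $b-2\eta>\ell_1+\ell_2$. By \eqref{e:life} and \eqref{e:Dbounds}, at least half of $g(x,y)$ comes from paths of length at most $N=\lceil C(1+|y-x|_\Lambda)\rceil$. Call a site bad if it lies outside $(\eta,b-\eta)$. Such a path visits at most $i_0=2+2N/q_\eta$ distinct bad sites, where
\[
q_\eta=\min\{|z|_\Lambda:0<|z|\le\eta\}\to\infty\quad\text{as }\eta\to0 .
\]
Follow the path and, on reaching a bad site, erase the loop up to the last visit to that site. The new path makes at most $i_0$ bad visits, and the total weight of its preimages is at most $C_0^{i_0}$ times its own weight.

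A visit to a bad site $z$ near $b$ has the form $z-\ell_i\to z\to z-\ell_j$, and the two outer sites are not bad. If $i=j$, delete both steps. If $i\ne j$, interchange them; this replaces $z$ by $z-\ell_i-\ell_j\in(\eta,b-\eta)$. Do the same near $0$. The resulting path lies in $(\eta,b-\eta)$, and the weight has not decreased. The operation can be undone if the times of the bad visits and the adjacent steps are known. Therefore
\[
g(x,y)\le2\,(4J^2C_0)^{i_0}\sum_{i\le i_0}\binom Ni\,g_\eta(x,y),
\]
which gives \eqref{e:surgery} once $q_\eta$ is large.

Let $D^*(k)$ and $D_*(k)$ be the supremum and the infimum of $D(x,y)$ over $x,y\in(0,b)$ with $\bk(y-x)=k$. The function $D^*$ is even. It is subadditive, because every coset of $\bbz\omega_d$ meets $(0,b)$. By \eqref{e:norms}, \eqref{e:Dbounds} and the subadditive lemma, $D^*(k)=\|k\|_b+o(|k|)$ for a norm $\|\cdot\|_b$.

To compare $D_*$ with $D^*$, take two pairs $(x,y)$ and $(x',y')$ with the same $k$. Moving $x$ and $y$ by multiples of $\omega_d$ changes $D(x,y)$ by $O(1)$, so we may assume that $x,y\in(\eta,b-\eta)$. As $\Lambda$ is dense, there is $x''$ with $|x''-x|<\eta$ and $|x''-x'|_\Lambda\le C_\eta$. Put $y''=y+x''-x$. Then $\bk(y''-y')=\bk(x''-x')$, so $|y''-y'|_\Lambda\le C_\eta$. Translating paths shows that $g(x'',y'')\ge g_\eta(x,y)$. By \eqref{e:surgery},
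\[
D(x',y')\le D(x'',y'')+C_\eta\le D(x,y)+C\vep|k|+C_{\vep,\eta}.
\]
Hence $D^*(k)-D_*(k)=o(|k|)$.

By Theorem \ref{t:walk}, $m_x=c\sum_jw_j\bigl(g(\ell_j,x)+g(b-\ell_j,x)\bigr)$ for $x\in\Lambda\cap(0,b)$, where the second terms are absent if $b\notin\Lambda$. Thus $-\log m_x=D(\ell_1,x)+O(1)$, which proves the first claim. The number of points of $y+\bbz\omega_d$ in $[0,b]$ has mean $b/\omega_d$, and $m_{b-x}=m_x$. So \eqref{e:weyl} gives $\Sigma(u)\sim\iota(b/\omega_d)\int(L-\|k\|_b)_+\,dk$, which is \eqref{e:kappa}.
\end{proof}

\section{The order of the correction}\label{sec:order}

Let $\cH$ be the reproducing kernel Hilbert space of $\BX$ on $[0,b]$. Since $R*\mu=1$ on $[0,b]$, the change of measure used in \cite{WCS} gives
\begin{equation}\label{e:CM}
e^{-\Delta(u)}=E\Bigl[\exp\Bigl\{-u\int X\,d\mu\Bigr\}\one\bigl(\min_{[0,b]}X>0\bigr)\Bigr].
\end{equation}
We use three standard facts about a closed convex symmetric set $K$ and a centered Gaussian law; see \cite{LS}. The probability of $K$ decreases when the covariance increases (Anderson). The set $K$ is positively correlated with every symmetric slab (\v{S}id\'ak). Finally,
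\begin{equation}\label{e:shift}
P(X-h\in K)\ge e^{-\|h\|_\cH^2/2}P(X\in K),\qquad h\in\cH.
\end{equation}

\begin{lemma}\label{l:basic}
Assume \eqref{e:polya}.

(a) Every Lipschitz function $h$ is in $\cH$, and $\|h\|_\cH^2\le C\bigl(h(b)^2+\int_0^bh'(t)^2dt\bigr)$.

(b) Let $r:[0,b]\to(0,1]$ be $1$-Lipschitz and let $\cI(r)=\int_0^bdt/r(t)$. Then $\|\sqrt r\|_\cH^2\le C\cI(r)$ and $P(|X|\le\sqrt r\text{ on }[0,b])\ge e^{-C\cI(r)}$. Consequently,
\begin{equation}\label{e:upper}
\Delta(u)\le C\cI(r)+3u\int\sqrt r\,d\mu .
\end{equation}

(c) If the points of a set $Q$ of atoms are at least $\delta$ apart, $0<\delta\le1$, then
\begin{equation}\label{e:lower}
\Delta(u)\ge\sum_{x\in Q}\log\bigl(c\sqrt\delta\,um_x\bigr).
\end{equation}
\end{lemma}

\begin{proof}
(a) For a signed measure $\lambda$ on $[0,b]$, with $\Phi(x)=\lambda((-\infty,x])$,
\begin{equation}\label{e:var}
\Var\int X\,d\lambda=\frac12E\int_\bbr\bigl(\Phi(x)-\Phi(x-|\xi|)\bigr)^2dx .
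\end{equation}
Fix $\ell>0$ with $P(|\xi|\ge\ell)>0$. If $|\xi|\ge\ell$ and $x\le b+1$, then $\Phi(x)$ is a telescoping sum of boundedly many increments of length $|\xi|$. Hence $\Phi(b)^2+\int_0^b\Phi^2\le C\,\Var\int X\,d\lambda$. As $\int h\,d\lambda=h(b)\Phi(b)-\int_0^bh'\Phi$, the claim follows by duality.

(b) The bound on the norm follows from (a) and $\cI(r)\ge b$. Applying \eqref{e:var} to $\lambda-\Phi(b)\delta_0$ shows that the covariance of $\BX$ is dominated by that of $Y(t)=\sqrt{2R(0)}\,\zeta+2W(t)$, where $\zeta$ is standard normal and independent of the Brownian motion $W$. By Anderson's inequality it is enough to estimate the probability for $Y$.

Let $t_0=0$ and, while $t_i\le b$, let $r_i=r(t_i)$ and $t_{i+1}=t_i+r_i/2$. Between $t_i$ and $t_{i+1}$ we have $r_i/2\le r\le3r_i/2$, so there are at most $1+3\cI(r)$ steps. The event $|Y(0)|\le\sqrt{r_0}/2$ has probability at least $c\sqrt{r_0}\ge e^{-C\cI(r)}$, since $\cI(r)\ge\log(b/r_0)$. Suppose that $|Y(t_i)|\le\sqrt{r_i}/2$. By scaling, with conditional probability at least $c$ we have $|Y|\le\sqrt{r_i/2}$ on $[t_i,t_{i+1}]$ and $|Y(t_{i+1})|\le\sqrt{r_i/2}\,/2$. Iterating proves the bound on the probability. To get \eqref{e:upper}, restrict \eqref{e:CM} to the event $|X-2\sqrt r|\le\sqrt r$ and use \eqref{e:shift}.

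(c) Every $a\in\bbr^Q$ is interpolated by a sum $h$ of disjoint tent functions with $\|h\|_\cH^2\le C|a|^2/\delta$. Since
\[
|a|^4=\Bigl(\sum_xa_xh(x)\Bigr)^2\le\|h\|_\cH^2\,\Var\sum_xa_xX(x),
\]
the eigenvalues of the covariance matrix of $(X(x),\,x\in Q)$ are at least $c\delta$. The density of this vector is thus at most $(C/\delta)^{|Q|/2}$. By \eqref{e:CM}, $e^{-\Delta(u)}\le(C/\delta)^{|Q|/2}\prod_{x\in Q}(um_x)^{-1}$.
\end{proof}

The quality of rational approximation of the breakpoints is measured by
\[
\beta=\limsup_{z\in\Lambda,\ |z|_\Lambda\to\infty}\frac{\log(1/|z|)}{|z|_\Lambda}\in[0,\infty].
\]

\begin{theorem}\label{t:order}
Assume \eqref{e:polygon} and \eqref{e:long}.

(a) $\Delta(u)/\log u\to\infty$ and $\Delta(u)=O((\log u)^d)$.

(b) $\liminf_{u\to\infty}\Delta(u)/(\log u)^d>0$ if and only if $\beta<\infty$.

(c) If $d=2$, then $\limsup_{u\to\infty}\Delta(u)/(\log u)^2>0$, whatever the value of $\beta$.
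\end{theorem}

\begin{proof}
The first claim in (a) follows from \eqref{e:lower} with $Q$ fixed and arbitrarily large. Choose $C_1$ so that $V'=\{x\in V:\langle x\rangle\le C_1L\}$ satisfies $\mu(V\setminus V')\le1/u$. Suppose that every point of $V'$ is within $u^{-2}$ of a finite set $Q$. Then \eqref{e:upper} with $r=\min(1,u^{-2}+\dist(\cdot,Q))$ gives
\begin{equation}\label{e:cover}
\Delta(u)\le C|Q|L .
\end{equation}
The choice $Q=V'$ completes (a).

Let $\beta<\infty$. The set $\{x\in\Lambda\cap[0,b]:|x|_\Lambda\le n\}$ has at least $cn^{d-1}$ points. Their mutual distances and their masses are at least $e^{-Cn}$. Taking for $n$ a small multiple of $L$ in \eqref{e:lower}, we get $\Delta(u)\ge cL^d$.

For the converse, let $z\in\Lambda$ be small and positive, put $u=z^{-1/4}$ and $q=|z|_\Lambda$, and suppose that $q\le L$. Let $Q$ contain one point of $V'$ from each coset of $\bbz z$ that meets $V'$. The points $x+iz$, with $x\in Q$ and $0\le i\le L/q$, are distinct, lie in $[0,b+1]$, and satisfy $\langle x+iz\rangle\le CL$. Therefore $|Q|L/q\le CL^{d-1}$. Two points of $V'$ in one coset differ by $iz$ with $|i|\le C|iz|_\Lambda\le CL$, so their distance is at most $CLu^{-4}\le u^{-2}$. By \eqref{e:cover},
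\begin{equation}\label{e:dip}
\Delta(u)\le CqL^{d-1}.
\end{equation}
If $\beta=\infty$, we can let $z\to0$ with $q/L\to0$. This proves (b).

For (c), let $q$ be a continued fraction denominator of $\omega'/\omega_2$. There are at least $q$ points $x\in\Lambda\cap[0,b]$ with $0\le\bk(x)<q$. They are at least $\omega_2/(2q)$ apart and have masses at least $e^{-Cq}$. Now use \eqref{e:lower} with $L$ a large multiple of $q$.
\end{proof}

\section{Brownian motion in a large orthant}\label{sec:orthant}

The weight in \eqref{e:CM} pushes the process close to zero at each point of $F$, and the process must stay positive nearby. Its increments near two atoms at distance $\ell_j$ are correlated at all small scales. This leads to the following exit problem. We assume \eqref{e:polygon} in this section and the next.

For a finite set $Q\subset[0,b]$ let
\[
A_Q(x,y)=\one(x=y)-P(\xi=y-x),\quad x,y\in Q,\qquad G_Q=A_Q^{-1}.
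\]
The matrix $G_Q$ is the Green function of the walk killed on leaving $Q$. By \eqref{e:life} it is positive definite, its entries are nonnegative, its diagonal entries are at least $1$, and its row sums are at most $C$.

Let $B=(B_x,\,x\in Q)$ be a Brownian motion with covariance matrix $A_Q$, started at $0$, and let $H_x=-\min_{0\le s\le1}B_x(s)$. We define $p(Q)\ge0$ as the principal Dirichlet eigenvalue, in $O=(0,\infty)^Q$, of the Ornstein-Uhlenbeck process $e^{-t}B(e^{2t})$. Its generator is $\nabla\cdot A_Q\nabla-z\cdot\nabla$. Equivalently, $p(Q)$ is the degree of the positive homogeneous harmonic function of $B$ in $O$ that vanishes on the boundary; see \cite{BS,DB} for Brownian motion in cones. In particular, $p(Q)=1$ for a singleton. Conjugating by the square root of the invariant Gaussian density gives $p(Q)=\inf\cE_Q(\psi)$, where
\[
\cE_Q(\psi)=\int_O\Bigl(\nabla\psi\cdot A_Q\nabla\psi+\frac14(z\cdot G_Qz)\,\psi^2\Bigr)dz-\frac{|Q|}2
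\]
and the infimum is over $\psi\in C_c^\infty(O)$ with $\int\psi^2=1$.

\begin{lemma}\label{l:moment}
For every $Q$ and $\vep>0$ there is such a function $\psi$ with $\cE_Q(\psi)\le p(Q)+\vep$ and $\max_x\int z_x^2\psi^2\le C$. The constant $C$ does not depend on $Q$ or $\vep$.
\end{lemma}

\begin{proof}
The closure of $C_c^\infty(O)$ in the form norm embeds compactly in $L^2$, so it contains a minimizer $\psi$. By approximation it is enough to bound $a^2=\max_x\int z_x^2\psi^2$ for this $\psi$. Let $x$ attain the maximum and write $z=(z',z_x)$. Put $\bar\psi(z')=(\int\psi^2dz_x)^{1/2}$. We compare $\psi$ with $\bar\psi(z')\varphi(z_x)$, where $\varphi\in C_c^\infty(0,\infty)$ is fixed and $\int\varphi^2=1$.

We have $\bar\psi\,\nabla\bar\psi=\int\psi\nabla\psi\,dz_x$, the $x$-component being zero on both sides. By the Cauchy-Schwarz inequality,
\[
\nabla\bar\psi\cdot A_Q\nabla\bar\psi\le\int\nabla\psi\cdot A_Q\nabla\psi\,dz_x .
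\]
Since $\int\varphi\varphi'=0$, the replacement increases the gradient term of $\cE_Q$ by at most $\int\varphi'^2$. In the second term of $\cE_Q$, the summands not involving $z_x$ are unchanged. The others contributed at least $a^2/4$ before the replacement, because $G_Q$ and $z$ have nonnegative entries. After it they contribute at most $C(1+a)$. Minimality gives $a^2\le C(1+a)$.
\end{proof}

\begin{lemma}\label{l:blocks}
Let $Q$ be the disjoint union of blocks $Q_1,\dots,Q_N$, each of at most $n_0$ points. Let $N_\partial$ be the number of pairs $x,y$ in different blocks with $A_Q(x,y)\ne0$.

(a) For all real $t_1,\dots,t_N$,
\[
E\exp\Bigl\{-\sum_ie^{t_i}\sum_{x\in Q_i}H_x\Bigr\}\le\exp\Bigl\{-\sum_ip(Q_i)t_i+C_{n_0}N\Bigr\}.
\]

(b) For $t_1,\dots,t_N\ge0$ and $\vep>0$, with $C'=C_{n_0,\vep}$,
\begin{multline*}
-\log P\bigl(H_x\le e^{-t_i}\text{ for all $i$ and }x\in Q_i\bigr)\\
\le\sum_i(p(Q_i)+\vep)(t_i+C')+CN_\partial\bigl(\max_it_i+C'\bigr).
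\end{multline*}
\end{lemma}

\begin{proof}
Up to relabelling, only finitely many matrices $A_{Q_i}$ occur for a given $n_0$.

(a) Coordinates in different blocks are nonpositively correlated. By Slepian's inequality \cite{LS}, for positive $a_x$,
\[
P(H_x\le a_x,\,x\in Q)\le\prod_iP(H_x\le a_x,\,x\in Q_i).
\]
Integrating against independent exponential laws for the $a_x$ reduces the claim to the case of one block $Q$. For $0<a<1$, the Markov property and scaling give
\begin{multline*}
P\bigl(\min_xB_x(1)>1\bigr)\,P\bigl(\max_xH_x\le a\bigr)\\
\le P\bigl(B(s)\in O,\ 1\le s\le a^{-2}\bigr)\le a^{p(Q)}.
\end{multline*}
The last step is the $L^2$ bound for the killed Ornstein-Uhlenbeck semigroup at time $\log(1/a)$. Hence $P(\max_xH_x\le a)\le C_{n_0}a^{p(Q)}$ for all $a>0$, and (a) follows by integration.

(b) Choose $\psi_i$ for $Q_i$ by Lemma \ref{l:moment}, and let $\psi=\prod_i\psi_i$. We may assume that $\psi$ is supported in $(0,K]^Q$, where $K\ge1$ depends only on $n_0$ and $\vep$. Write $A=A_Q$ and $G=G_Q$. For $z\in O$ and $0\le s<1$ let
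\[
f(z,s)=\log P\bigl(z+B(t)\in O,\ 0\le t\le1-s\bigr).
\]
This function is smooth and increasing in each $z_x$. It tends to $0$ locally uniformly as $s\to1$, and
\[
\partial_sf=-\tfrac12\nabla\cdot A\nabla f-\tfrac12\nabla f\cdot A\nabla f ;
\]
this is the logarithmic transformation of \cite{Fl}. Let $D_s$ be the diagonal matrix with entries $r_x(s)=r_i(s)=(s+K^{-2}e^{-2t_i})^{1/2}$ for $x\in Q_i$, and set
\[
\phi(s)=\int f(D_sz,s)\,\psi(z)^2\,dz .
\]
Then $\phi(1-)=0$ and, by monotonicity, the left side of (b) is at most $-\phi(0)=\int_0^1\phi'(s)\,ds$.

Put $\zeta=\frac12\psi D_s^{-1}z+AD_s^{-1}\nabla\psi$. Using $\partial_sD_s=\frac12D_s^{-1}$, integrating by parts and completing the square, we obtain
\[
\phi'(s)=\int\Bigl(\psi\,\zeta\cdot\nabla f-\frac12\psi^2\,\nabla f\cdot A\nabla f\Bigr)dz\le\frac12\int\zeta\cdot G\zeta\,dz,
\]
where $\nabla f$ is evaluated at $(D_sz,s)$. Now $\int z_x\psi\,\partial_x\psi=-1/2$, and $\int\partial_x\psi\,\partial_y\psi=0$ for $x,y$ in different blocks. Let $A^0$ be the block diagonal matrix with blocks $A_{Q_i}$, and let $G^0$ be its inverse. Expanding the square gives
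\[
\int\zeta\cdot G\zeta\,dz=\sum_i\frac{\cE_{Q_i}(\psi_i)}{r_i^2}+\frac14\sum_{x,y}\frac{(G-G^0)(x,y)}{r_xr_y}\int z_xz_y\psi^2\,dz .
\]
The last integrals are at most $C$ by Lemma \ref{l:moment}. The matrix $G-G^0=G(A^0-A)G^0$ has nonnegative entries, whose sum is at most $CN_\partial$. Finally, $\frac12\int_0^1r_i^{-2}ds\le t_i+\log2K$ and $2/(r_xr_y)\le r_x^{-2}+r_y^{-2}$. Integration over $s$ proves (b).
\end{proof}

Apply (a) to a partition of $Q$ and (b) to the single block $Q$, with all $t_i$ equal and tending to infinity. The result is
\begin{equation}\label{e:super}
p(Q)\ge\sum_ip(Q_i),\qquad\text{and in particular}\quad p(Q)\ge|Q|.
\end{equation}

For an integer $M\ge1$ and $y\in\bbr$ define
\begin{gather*}
Q_M(y)=[0,b)\cap\bigl\{y+z:\ z\in\Lambda,\ \bk(z)\in\{0,\dots,M-1\}^{d-1}\bigr\},\\
p_M=\frac1{bM^{d-1}}\int_0^{\omega_d}p(Q_M(y))\,dy .
\end{gather*}

\begin{theorem}\label{t:orthant}
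Under \eqref{e:long} the limit $\bar p=\lim_{M\to\infty}p_M$ exists and lies in $[1,\infty)$. For the Brownian motion indexed by $F^+=F\setminus\{b\}$, and any $a=a(u)=o(L)$,
\begin{align}
P\bigl(H_x\le e^{-T_x},\ x\in F^+\bigr)&\ge\exp\{-(\bar p+o(1))\Sigma(u)\},\label{e:orth.low}\\
E\exp\Bigl\{-\sum_{x\in F^+}e^{T_x-a}H_x\Bigr\}&\le\exp\{-(\bar p+o(1))\Sigma(u)\}.\label{e:orth.up}
\end{align}
If instead $V$ is finite, both bounds hold with $\bar p=p(V\setminus\{b\})/|V|$.
\end{theorem}

\begin{proof}
If $V$ is finite, then $T_x=L+O(1)$, and we apply Lemma \ref{l:blocks} with one block. Assume now \eqref{e:long} and fix $M$. The set $V\setminus\{b\}$ is the disjoint union of the blocks $Q_M(y+Mk\cdot\omega')$, $k\in\bbz^{d-1}$, where $y=0$ if $b\in\Lambda$ and $y\in\{0,b\}$ otherwise. Both $p(Q_M(y))$ and $|Q_M(y)|$ are $\omega_d$-periodic step functions of $y$, and the ratio of their means is $p_M$. By \eqref{e:harnack}, $T_x$ varies by at most $C_M$ over two adjacent blocks. So \eqref{e:weyl}, applied to both step functions, gives
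\[
\sum_ip(Q_i)\min_{Q_i}T_x=p_M\Sigma(u)+o(L^d),
\]
and the same holds with maxima in place of minima.

For the expectation, keep only the blocks contained in $F^+$; on the others $\min T_x=0$. Lemma \ref{l:blocks}(a) with $t_i=\min_{Q_i}T_x-a$ yields \eqref{e:orth.up} with $p_M$ in place of $\bar p$.

For the probability, enlarge $F^+$ to the union of the blocks that meet it. For large $u$ there are at most $C(L/M)^{d-1}$ of them. Each has at most $CM^{d-2}$ points with a neighbour in another block, so $N_\partial\le CL^{d-1}/M$. Lemma \ref{l:blocks}(b) with $\vep=1$ and $t_i=\max_{Q_i}T_x$, together with \eqref{e:sizes}, yields \eqref{e:orth.low} with $p_M+C/M$ in place of $\bar p$.

For $a=0$ the expectation is at least $e^{-|F|}$ times the probability. Hence $p_{M'}\le p_M+C/M$ for all $M,M'$, and $p_M$ converges to its finite supremum. The limit is at least $1$ by \eqref{e:super}. It remains to let $M\to\infty$ in the two bounds.
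\end{proof}

\section{The leading constant}\label{sec:constant}

The Diophantine condition we need is
\begin{equation}\label{e:dioph}
\log|z|=o(\langle z\rangle)\qquad\text{as }\langle z\rangle\to\infty,\ z\in\Lambda_b .
\end{equation}
For $b\in\Lambda$ it says that $\beta=0$. It holds for almost every $(\ell_1,\dots,\ell_J,b)$ by the Borel-Cantelli lemma, and for algebraic $\ell_1,\dots,\ell_J,b$ by Liouville's inequality.

\begin{theorem}\label{t:main}
Let $\BX$ have the covariance \eqref{e:polygon}, and let $u\to\infty$.

(a) If $V$ is finite, then $\Delta(u)\sim\bigl(|V|+2p(V\setminus\{b\})\bigr)\log u$.

(b) If \eqref{e:long} and \eqref{e:dioph} hold, then $\Delta(u)\sim(1+2\bar p)\Sigma(u)$. If, in addition, $b>\ell_1+\ell_2$, then
\[
\log P\bigl(\min_{0\le t\le b}X(t)>u\bigr)=-\frac{u^2}{2\sigma_*^2}-\bigl((1+2\bar p)\kappa+o(1)\bigr)(\log u)^d,
\]
with $\kappa$ as in \eqref{e:kappa} and $\bar p$ as in Theorem \ref{t:orthant}.
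\end{theorem}

\begin{proof}
Write $\Sigma=\Sigma(u)$ and $n=|F|$. By Theorem \ref{t:shape} it is enough to show that $\Delta(u)\sim(1+2\bar p)\Sigma$ in both cases. In both, $\Sigma\asymp nL$, $n\le CL^{d-1}$ and $u\mu(V\setminus F)\le Cn$. Also $0,b\in F$.

Choose $\delta_0\le1$ so that distinct points of $F+\{0,\pm\ell_1,\dots,\pm\ell_J\}$ are at least $4\delta_0$ apart. By \eqref{e:dioph}, or trivially in case (a), we can do so with $\log(1/\delta_0)=o(L)$. Put $\delta=\delta_0e^{-\sqrt L}$, so that $\log(1/\delta)=o(L)$ as well. With $F^+=F\setminus\{b\}$ and $F^-=F\setminus\{0\}$, define
\[
B_x^\pm(s)=X(x\pm s)-X(x),\qquad x\in F^\pm,\ 0\le s\le\delta .
\]
The increments of $\BX$ over intervals $I$ and $I'$ have covariance $|I\cap I'|-E|I\cap(I'+\xi)|$. If $I$ and $I'$ lie within $\delta_0$ of $x\in F$ and $y\in F$ respectively, this equals
\begin{equation}\label{e:cov}
A_F(x,y)\,\bigl|(I-x)\cap(I'-y)\bigr| .
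\end{equation}
Thus $B^+$ and $B^-$ are independent Brownian motions with covariance matrices $A_{F^\pm}$. By the symmetry $x\mapsto b-x$, Theorem \ref{t:orthant} applies to both.

Let $\cG=\sigma(B^+,B^-)$, $X'=E(X\mid\cG)$ and $X''=X-X'$. The process $X''$ is independent of $\cG$. Its reproducing kernel Hilbert space $\cH''$ consists of the functions in $\cH$ that are constant on each set $\{|t-x|\le\delta\}$, $x\in F$, with the same norm. Let $\chi_x$ equal $1$ for $|t-x|\le\delta_0$, vanish for $|t-x|\ge2\delta_0$, and be linear in between. By Lemma \ref{l:basic}(a), for $y\in\bbr^F$,
\begin{equation}\label{e:interp}
\sum_xy_x\chi_x\in\cH'',\qquad \Bigl\|\sum_xy_x\chi_x\Bigr\|_\cH^2\le C|y|^2/\delta_0 .
\end{equation}

We begin with the lower bound on $\Delta$. As in Lemma \ref{l:basic}(c), it follows from \eqref{e:interp} that the conditional density of $(X(x),\,x\in F)$ given $\cG$ is at most $(C/\delta_0)^{n/2}$. Let $H_x^\pm=-\min_{s\le\delta}B_x^\pm(s)$, with $H_b^+=H_0^-=0$. If $X>0$ on $[0,b]$, then $X(x)>(H_x^++H_x^-)/2$ for $x\in F$. Integrating out these values in \eqref{e:CM} gives
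\[
e^{-\Delta(u)}\le(C/\delta_0)^{n/2}e^{-\Sigma}\Bigl(E\exp\Bigl\{-\frac12\sum_{x\in F^+}e^{T_x}H_x^+\Bigr\}\Bigr)^2 .
\]
By Brownian scaling and \eqref{e:orth.up} with $e^{-a}=\sqrt\delta/2$, we conclude that $\Delta(u)\ge(1+2\bar p+o(1))\Sigma$.

For the upper bound we need two properties of $X'$. First, by \eqref{e:cov}, it is constant on $[x+\delta,x+\delta_0]$ for $x\in F^+$ and on $[x-\delta_0,x-\delta]$ for $x\in F^-$. Second, comparing covariances shows that
\[
X'(t)=\sum_\pm\int_0^\delta G_{F^\pm}f_t^\pm(s)\cdot dB^\pm(s),\qquad f^\pm_{t,x}(s)=\partial_sR(x\pm s-t).
\]
The function $R'$ is bounded and has bounded variation. Integration by parts therefore gives $\sup|X'|\le Cn\max_{x,s,\pm}|B_x^\pm(s)|$.

Put $\vep_x=\sqrt\delta\,e^{-T_x}$, and let $\Omega_1\in\cG$ be the event that
\[
B_x^\pm(s)\ge s/\sqrt\delta-\vep_x\quad\text{and}\quad|B_x^\pm(s)|\le nL\sqrt\delta
\]
for both signs and all $x\in F^\pm$ and $s\le\delta$. We claim that
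\begin{equation}\label{e:Omega1}
P(\Omega_1)\ge\exp\{-(2\bar p+o(1))\Sigma\}.
\end{equation}
By scaling and \eqref{e:orth.low}, this bound holds for the event $\Omega_0$ that all $B_x^\pm(s)\ge-\vep_x$. The drift $s/\sqrt\delta$ in every coordinate has squared Cameron-Martin norm $\sum_\pm\one\cdot G_{F^\pm}\one\le Cn$. By H\"older's inequality, for every $q>1$ the translate of $\Omega_0$ by this drift has probability at least $P(\Omega_0)^qe^{-Cnq/(q-1)}$. As $n=o(\Sigma)$, the bound holds for the translate too. The second requirement in $\Omega_1$ fails with probability at most $Cne^{-n^2L^2/2}$, which is negligible in comparison. This proves \eqref{e:Omega1}.

On $\Omega_1$ we have $\sup|X'|\le\eta:=Cn^2L\sqrt\delta$, and $n\eta^2/\delta_0\to0$ by the choice of $\delta$. Define
\begin{gather*}
r(t)=\min\bigl(1,\max(\delta,\dist(t,F))\bigr),\qquad y_x=3\vep_x-X'(x),\\
h=2(\sqrt r-\sqrt\delta)+\sum_xy_x\chi_x .
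\end{gather*}
Then $\cI(r)\le Cn\log(1/\delta)=o(\Sigma)$ and, on $\Omega_1$, $|y_x|\le2\eta$. The function $h$ is $\cG$-measurable and belongs to $\cH''$. By Lemma \ref{l:basic} and \eqref{e:interp}, $\|h\|_\cH^2=o(\Sigma)$ uniformly on $\Omega_1$. Let
\[
\Omega_2=\bigl\{|X''-h|\le\sqrt r\text{ on }[0,b],\ \ |X''(x)-h(x)|\le\vep_x\text{ for }x\in F\bigr\}.
\]
Apply \eqref{e:shift} to $X''$, replace $X''$ by $X$ using Anderson's inequality, and then use \v{S}id\'ak's inequality and Lemma \ref{l:basic}(b). On $\Omega_1$ this gives
\begin{equation}\label{e:Omega2}
P(\Omega_2\mid\cG)\ge e^{-\|h\|_\cH^2/2}e^{-C\cI(r)}\prod_{x\in F}c\vep_x=\exp\{-(1+o(1))\Sigma\}.
\end{equation}

We check that $X>0$ on $[0,b]$ on the event $\Omega_1\cap\Omega_2$. Since $h(x)=y_x$, we have $2\vep_x\le X(x)\le4\vep_x$ for $x\in F$. Hence $X(t)\ge\vep_x$ for $|t-x|\le\delta$. If $\delta\le\pm(t-x)\le\delta_0$, then
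\[
X'(t)=X'(x)+B_x^\pm(\delta)\ge X'(x)+\sqrt\delta-\vep_x,\qquad X''(t)\ge y_x-\sqrt\delta,
\]
so $X(t)\ge2\vep_x$. If $\dist(t,F)\ge\delta_0$, then $X(t)\ge\sqrt{\delta_0}-2\sqrt\delta-3\eta>0$.

On the same event $X\le3+3\eta\le4$, and so
\[
u\int X\,d\mu\le4n+4u\mu(V\setminus F)\le Cn=o(\Sigma).
\]
Restricting \eqref{e:CM} to $\Omega_1\cap\Omega_2$ and using \eqref{e:Omega1} and \eqref{e:Omega2}, we obtain $\Delta(u)\le(1+2\bar p+o(1))\Sigma$.
\end{proof}

\begin{remark}
Independent increments near the atoms would give the factor $3$ in part (b). The true factor is larger. Two points at distance $\ell_j$ correspond to a planar wedge, with exponent $\pi/\arccos w_j>2$. For large $M$ a block $Q$ contains at least $c|Q|$ disjoint pairs of this kind, so $\bar p>1$ by \eqref{e:super}. We have no closed formula for $\bar p$.
\end{remark}

\begin{remark}
Two cases are not settled here. If \eqref{e:long} holds and $\beta<\infty$, but \eqref{e:dioph} fails, we obtain only the order of $\Delta$. If $J\ge3$ and $b<\ell_1+\ell_2$, Theorem \ref{t:main} applies only when $V$ is finite.
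\end{remark}

\section{Examples}\label{sec:examples}

We first test Theorem \ref{t:main}(a) on a process for which the law of the minimum is known.

\begin{example}
Let $R(t)=\frac12(1-|t|)_+$. For a chain $Q$ of $k$ points at unit spacing, $A_Q$ is proportional to the covariance matrix of the successive differences of $k+1$ independent Brownian motions. The orthant becomes a Weyl chamber, the harmonic function is the Vandermonde determinant, and $p(Q)=k(k+1)/2$. Let $n=\lceil b\rceil$. The set $V$ is one chain of $n+1$ points if $b=n$, and two unconnected chains of $n$ points otherwise. Hence
\[
\lim_{u\to\infty}\frac{\Delta(u)}{\log u}=\begin{cases}(n+1)^2,&b=n,\\ 2n(n+1),&n-1<b<n.\end{cases}
\]
For $b=1$ and unit variance, Slepian's formula \cite{Sl} gives the probability in \eqref{e:Delta} as $\Psi(u)^2-\varphi(u)(\varphi(u)-u\Psi(u))$, where $\varphi$ and $\Psi$ are the standard normal density and tail. This is asymptotic to $u^{-4}\varphi(u)^2$, in agreement with the limit above.
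\end{example}

The next example shows the arithmetic effects in their simplest form.

\begin{example}
Let $R(t)=\frac14(1-|t|)_++\frac14(\theta-|t|)_+$ with $\theta>1$. If $\theta$ is rational or $b<1+\theta$, then $\Delta(u)/\log u$ has a finite positive limit, by Theorems \ref{t:atoms}(a) and \ref{t:main}(a). The threshold $1+\theta$ is the one in the periodicity theorem of Fine and Wilf \cite{FW}.

Now let $\theta$ be irrational, with continued fraction denominators $q_n$, and let $b\ge1+\theta$. The distance from $q_n\theta$ to the integers is of order $1/q_{n+1}$. By Theorem \ref{t:order}, the upper limit of $\Delta(u)/(\log u)^2$ is finite and positive, and the lower limit is positive if and only if $\log q_{n+1}=O(q_n)$. If $\log q_{n+1}\ge e^{q_n}$ infinitely often, then \eqref{e:dip} shows that $\Delta(u)\le C\log u\log\log u$ along one sequence of levels, although $\Delta(u)\ge c(\log u)^2$ along another.

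At $b=1+\theta$ the optimal measure is explicit. For $i\in\bbz\setminus\{0\}$ let $x_i\in(0,b)$ be the residue of $i$ modulo $b$, and let $a_i=\nu_*(\{x_i\})$. Let $a_0=\nu_*(\{0,b\})$. The equation $\nu_*=\rho*\nu_*$ on $(0,b)$ reads $4a_i=a_{i-1}+a_{i+1}$ for $i\ne0$. Therefore
\[
a_i=\frac{(2-\sqrt3)^{|i|}}{\sqrt3},\qquad i\in\bbz .
\]
If $\log q_{n+1}=o(q_n)$, then Theorem \ref{t:main}(b) gives
\[
\Delta(u)\sim\frac{1+2\bar p}{\log(2+\sqrt3)}\,(\log u)^2 .
\]
\end{example}

Finally, we return to the strictly convex covariances of \cite{WCS}. Full support of $\nu_*$ does not force the exponent $2/3$.

\begin{example}
Let $b=1$ and fix $s>1$. A dyadic rational has level $i$ if its reduced denominator is $2^i$. In \eqref{e:polya} let $\xi$ take each nonzero dyadic value $x\in(-1,1)$ with probability proportional to $2^{-si}$, where $i$ is the level of $x$. (A similar measure appears as a weight in \cite[Section 3.4]{LLS}.) Then $R$ is strictly convex on $[0,1]$ and $R(0)-R(t)\sim|t|/2$ as $t\to0$. We claim that
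\[
\Delta(u)\asymp u^{2/(2s+1)} .
\]

The first step of the walk in Theorem \ref{t:walk} shows that $m_x\ge c2^{-sn}$ for every $x\in[0,1]$ of level at most $n$. Apply \eqref{e:lower} to these points, with $\delta=2^{-n}$. This gives $\Delta(u)\ge2^n$ if $n$ is the largest integer with $2^{n(s+1/2)}\le c_1u$ and $c_1$ is a small constant.

To reach a level of at least $i\ge1$ the walk must make a step of such a level. By \eqref{e:life} and the Markov property, the points of level at least $i$ thus have total mass at most $C2^{i(1-s)}$. With the same $n$, put $r_x=2^{-n}4^{-s(n-i)}$ for $x$ of level $i\le n$, and let $r(t)=\min_x(r_x+|t-x|)\le2^{1-n}$. Then
\begin{gather*}
\cI(r)\le C\sum_{i\le n}2^i(1+n-i)\le C2^n,\\
\int\sqrt r\,d\mu\le C2^{-n/2}\sum_{i\le n}2^{i(1-s)-s(n-i)}\le C2^{n(1/2-s)} .
\end{gather*}
By \eqref{e:upper}, $\Delta(u)\le C2^n$, which proves the claim. As $s$ ranges over $(1,\infty)$, the exponent takes every value in $(0,2/3)$.
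\end{example}

\end{document}
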